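# Noncompact Parameter Sets in Mixture Models and a Descending Staircase of Generalization Errors

Claude

*Autonomous unpublished manuscript*

**Key Words:** Singular learning machines, maximum likelihood, normal mixture, noncompact parameter set, generalization error

## Abstract

In an analytic singular learning machine with a compact parameter set, the generalization and training errors of maximum likelihood are asymptotically $\mu/n$ and $-\mu/n$. Watanabe, who proved this symmetry, conjectured that the generalization error becomes larger when compactness is dropped. We show that the conjecture is false, and we locate the exponent at which the symmetry breaks in a normal mixture.

We first study a mixture of spherical normal distributions on $\mathbf R^N$ with bounded means and variances. It contains the true distribution, has $r\ge1$ redundant components, and is fitted under the constraint $\sigma^N\ge n^{-\beta}$. For $0<\beta<1$, the two errors cancel up to $o(1/n)$, and the generalization error is asymptotic to $r\beta\log n/n$. For every $\beta>1$ the symmetry fails. Except at the thresholds $\beta=1+1/k+1/k^2$, each redundant component then costs an integer multiple of $1/n$, and this integer *decreases* to one as the parameter set is enlarged.

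We then study a Cauchy mixture with two parameters. On its full noncompact parameter set the generalization error is asymptotic to $1/n$, whereas its learning coefficients on compact subsets are unbounded.

## 1 Introduction

A mixture model with more components than the true distribution needs is singular. Its redundant components are free to follow the noise in the samples, and the cost of this freedom is not given by the number of parameters.

Watanabe (2005) used resolution of singularities to prove a general law for this cost. In an analytic machine with a compact parameter set, the training error falls below zero by asymptotically the same amount as the generalization error rises above it. A larger parameter set fits the samples at least as well, so within this theory it cannot have a smaller coefficient of generalization error. In Section 7.1 of that paper, he conjectured that the tendency continues on a noncompact set, giving a lower training error and a higher generalization error than a compact one. The comparison of training errors is immediate whenever the estimator exists. The comparison of generalization errors is the subject of this paper.

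Earlier work on noncompact sets mainly concerns the training error. Hartigan (1985) found that the likelihood ratio of a normal location mixture diverges, and Liu and Shao (2004) obtained its limit law and the order $\log\log n$. Fukumizu (2003) proved lower bounds of order $\log n$ for neural networks. The relation between the two errors was studied through Gaussian random fields by Amari, Park, and Ozeki (2006). The Gaussian approximation is not valid for the components responsible for our counterexamples.

In a normal mixture with unknown variances, compactness is lost as a variance tends to zero. The likelihood is unbounded, and it has spurious maximizers which fit a few close samples (Day, 1969). A common remedy is a floor on the variances. For the correct number of components, Tanaka and Takemura (2006) proved consistency even when the floor decreases almost exponentially with $n$. With redundant components, entropy methods give upper bounds of order $\log n/n$ for the squared Hellinger distance (Wong & Shen, 1995; Ho & Nguyen, 2016). To our knowledge, the leading term of the generalization error under a decreasing floor has not been determined.

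We determine it for spherical components and a floor $\sigma^N\ge n^{-\beta}$, apart from $\beta=1$ and an explicit sequence of thresholds. The symmetry survives for $\beta<1$, although the learning coefficient diverges. For $\beta>1$, every redundant component collapses onto a small cluster of samples, and the generalization error returns to the order $1/n$. Lowering the floor further makes the clusters smaller and improves both errors. A Cauchy version of Hartigan's model shows the same effect on a fixed noncompact set, which disproves the conjecture.

Section 2 defines the errors and the two machines, and Section 3 states the main theorems. Section 4 bounds the likelihood ratio, and Section 5 describes mixtures close to the true distribution. The main theorems are proved in Section 6. Sections 7 and 8 contain the discussion and the conclusion.

## 2 Generalization and Training Errors

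Let $X_1,\dots,X_n$ be independent samples from a positive continuous density $q$ on $\mathbf R^N$. For a density $p$, put
$$K(p)=\int q\log\frac qp\,dx,\qquad \Lambda(p)=\sum_{i=1}^n\log\frac{p(X_i)}{q(X_i)},\qquad D(p)^2=\int(\sqrt p-\sqrt q)^2dx .$$
For a learning machine $p(x|w)$ we write $K(w)$, $\Lambda(w)$, and $D(w)$. Let $\hat w$ be any measurable maximizer of $\Lambda$ on the parameter set. The generalization and training errors are
$$E_g(n)=E[K(\hat w)],\qquad E_t(n)=-\frac1nE[\Lambda(\hat w)].$$

We need the following special case of the symmetry theorem (Watanabe, 2005, Theorem 1; Watanabe, 2009, Section 6.4). Suppose that the parameter set is a fixed compact rectangle containing a true parameter. Suppose also that $w\mapsto\log(q/p(\cdot|w))$ is analytic near this rectangle with values in $L^\infty(q)$. Then there is a constant $\mu$, the learning coefficient, such that
$$nE_g(n)\to\mu,\qquad nE_t(n)\to-\mu. \tag{1}$$

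The next definition remains meaningful when $nE_g(n)$ diverges.

**Definition.** The two errors are called *symmetric* if $E_g(n)+E_t(n)=o(1/n)$.

**Example 1.** Let $\varphi(x|b,\sigma)$ be the normal density on $\mathbf R^N$ with mean $b$ and covariance $\sigma^2$ times the identity. The normal mixture with $H$ components is
$$p(x|w)=\sum_{j=1}^Ha_j\,\varphi(x|b_j,\sigma_j),\qquad a_j\ge0,\quad\sum_ja_j=1. \tag{2}$$
All weights, means, and variances are estimated.

**Example 2.** Let $N=1$ and $q(x)=1/(\pi(1+x^2))$. The Cauchy mixture is
$$p(x|a,b)=(1-a)\,q(x)+a\,q(x-b),\qquad 0\le a\le1,\quad b\in\mathbf R. \tag{3}$$
Its set of true parameters is $\{ab=0\}$.

## 3 Main Theorems

For the machine (2), we fix $N$, $H$, $B>0$, $\beta>0$, and $q$, and assume two conditions.

**(A.1)** The true density $q$ has the form (2) with $H_0<H$ distinct components. Their weights are positive, and they satisfy $|b_j|<B$ and $0<\sigma_j<1$.

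**(A.2)** For $n$ samples, the parameter set is
$$W_n=\{w\ ;\ |b_j|\le B,\ \ n^{-\beta}\le\sigma_j^N\le1\ \ (j=1,\dots,H)\}.$$

Let $r=H-H_0$ be the number of redundant components. Let $d_0=H_0(N+2)-1$ be the number of parameters of a mixture with $H_0$ components. Define
$$\beta_0=\infty,\qquad\beta_k=1+\frac1k+\frac1{k^2}\quad(k\ge1),$$
and, for $\beta>1$,
$$g_1=\beta-1,\qquad g_k=\min\Big\{k(\beta-1),\frac k{k-1}\Big\}\quad(k\ge2),\qquad g=\max_{k\ge1}g_k. \tag{4}$$

**Theorem 1** *Assume (A.1) and (A.2).*

*(i) If $0<\beta<1$, then the two errors are symmetric, and*
$$E_g(n)=(r\beta+o(1))\frac{\log n}n .$$

*(ii) If $\beta>1$, then $g>1$ and*
$$E_t(n)=-(rg+o(1))\frac{\log n}n .$$
*If $\beta_k<\beta<\beta_{k-1}$, then*
$$E_g(n)=\Big(\frac{d_0}2+rk\Big)\frac1n+o\Big(\frac1n\Big).$$
*If $\beta=\beta_k$, then the lower and upper limits of $nE_g(n)$ lie between $d_0/2+rk$ and $d_0/2+r(k+1)$. In particular, the symmetry fails for every $\beta>1$.*

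**Remark.** The parameter set grows from the top to the bottom of the following table.

| Range of $\beta$ | Leading term of $nE_g(n)$ |
|---|---|
| $0<\beta<1$ | $r\beta\log n$ |
| $\vdots$ | $\vdots$ |
| $21/16<\beta<13/9$ | $d_0/2+4r$ |
| $13/9<\beta<7/4$ | $d_0/2+3r$ |
| $7/4<\beta<3$ | $d_0/2+2r$ |
| $3<\beta$ | $d_0/2+r$ |

In the second theorem, the parameter sets do not depend on $n$.

**Theorem 2** *Consider the Cauchy mixture (3), with true density $q$.*

*(i) On $[0,1]\times[-B,B]$ with $B\ge2$, equation (1) holds with a coefficient $\mu_B\ge c\log B$, where $c>0$ is an absolute constant.*

*(ii) On $[0,1]\times\mathbf R$, the maximum likelihood estimator exists for every sample, and*
$$E_g(n)=\frac1n+o\Big(\frac1n\Big),\qquad E_t(n)=-(1+o(1))\frac{\log n}n .$$

**Remark.** The ratio of the noncompact generalization error to the compact one tends to $1/\mu_B$, which is arbitrarily small for large $B$. Hence the conjecture fails even if a constant factor is allowed.

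## 4 Upper Bounds of the Likelihood Ratio

Hereafter $n$ is sufficiently large, and $C,c$ are positive constants which do not depend on $n$, the parameter, or the samples. Put $\delta_n=(\log n/n)^{1/2}$.

An event is called *typical* if its complement has probability $O(n^{-c})$ for some $c>0$. A finite intersection of typical events is typical. In a statement which holds typically, $O(\cdot)$ and $o(\cdot)$ stand for nonrandom bounds. The symbol $\tilde O(\cdot)$ hides a power of $\log n$.

For densities $p,p'$ and a set $A$, we have the standard inequalities
$$\Big|\Big(\int_Ap\Big)^{1/2}-\Big(\int_Aq\Big)^{1/2}\Big|\le D(p),\qquad\|p-q\|_1\le2D(p),\qquad|D(p)-D(p')|\le\|p-p'\|_1^{1/2}. \tag{5}$$
Also, $y\log y-y+1\le C(1+\log_+y)(\sqrt y-1)^2$ with $y=q/p$ gives
$$K(p)\le C\int\Big(1+\log_+\frac qp\Big)(\sqrt p-\sqrt q)^2dx. \tag{6}$$

We begin with the usual bracketing bound (see Wong & Shen, 1995).

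**Theorem 3** *Let $\mathcal P_n$ be a family of densities. Suppose that there are at most $n^{C_0}$ functions $u$ with $\int u\le1+n^{-2}$ such that every $p\in\mathcal P_n$ lies below one of them. Then*
$$E\big[(\sup_{\mathcal P_n}\Lambda)_+^2\big]=O(\log^2n).$$
*Moreover, for every $A>0$ there is $\kappa$ such that, with probability at least $1-n^{-A}$, every $p\in\mathcal P_n$ with $\Lambda(p)\ge0$ satisfies $D(p)^2\le\kappa\delta_n^2$.*

(Proof) If $p\le u$, then $\sqrt u\le\sqrt p+\sqrt{u-p}$, so that $\int\sqrt{uq}\le1-D(p)^2/2+1/n$. Thus
$$E[e^{\Lambda(u)/2}]\le\exp(1-nD(p)^2/2).$$
Markov's inequality and summation over all $u$ give $P(\sup\Lambda>t)\le e\,n^{C_0}e^{-t/2}$, which proves the first claim. For the second, take $\kappa=2(A+C_0+1)$ and sum only over those $u$ which lie above some $p$ with $D(p)^2>\kappa\delta_n^2$. (Q.E.D.)

To decide where the estimator lies, we need the exact coefficient of $\log n$ in the likelihood ratio. The next theorem provides it. Since the bound is uniform over linear spaces, it requires no analysis of the singularities at which components merge.

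**Theorem 4** *Fix $M,\kappa,t_0,\epsilon>0$. Let $V$ be a linear space of continuous integrable functions with $\dim V\le M$. Let $\mathcal C$ be the set of densities $p\in V$ with $D(p)^2\le\kappa\delta_n^2$. Then, for $0\le t\le t_0$,*
$$P\Big(\sup_{p\in\mathcal C}\Lambda(p)>t\log n\Big)\le Cn^{-t+\epsilon},$$
*where $C$ depends only on $M,\kappa,t_0,\epsilon$.*

(Proof) We may assume that $\mathcal C$ is nonempty. It is compact, and it is convex because $D^2$ is convex. Choose $0<\tau<1/2$ with $\tau(3t_0+4\kappa)\le\epsilon$, and put $\mathcal C'=(1-\tau)\mathcal C+\tau q$. Let $\nu$ be the uniform probability measure on $\mathcal C'$ within its affine hull, and define
$$Z=\int e^{\Lambda}d\nu,\qquad Y=\int\Lambda\,d\nu .$$
Then $E[Z]=1$.

For $p\in\mathcal C$, put $p'=(1-\tau)p+\tau q$. Since $\Lambda$ is concave and $\Lambda(q)=0$, we have $\Lambda(p')\ge(1-\tau)\Lambda(p)$. Restrict the integral $Z$ to the set $(1-\tau^2)p'+\tau^2\mathcal C'$, whose measure is at least $\tau^{2M}$. Concavity and Jensen's inequality give
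$$Z\ge\tau^{2M}\exp\{(1-\tau^2)(1-\tau)\Lambda(p)+\tau^2Y\}.$$

Every $f\in\mathcal C'$ satisfies $f\ge\tau q$ and $D(f)^2\le\kappa\delta_n^2$. Hence
$$\int\frac{q^2}f=1+\int(\sqrt q-\sqrt f)^2\big(1+\sqrt{q/f}\big)^2\le1+\frac{4\kappa\delta_n^2}\tau,$$
and therefore $E[e^{-Y}]\le\int E[e^{-\Lambda}]d\nu\le n^{4\kappa/\tau}$. It follows that $Y\ge-(4\kappa/\tau+t_0)\log n$ outside an event of probability $n^{-t_0}$.

When this bound on $Y$ holds, $\Lambda(p)>t\log n$ implies $Z\ge\tau^{2M}n^{t-\epsilon}$. Markov's inequality for $Z$ completes the proof. (Q.E.D.)

**Remark.** Shrinking a convex set toward a maximizer is the device used by Blum and Kalai (1999) to analyze universal portfolios.

For the machine (2), write
$$\varphi_j=\varphi(\cdot|b_j,\sigma_j),\qquad v_j=\sigma_j^N=n^{-\gamma_j},\qquad W_n(\kappa)=\{w\in W_n\ ;\ D(w)^2\le\kappa\delta_n^2\}.$$
Thus $0\le\gamma_j\le\beta$.

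**Theorem 5** *Assume (A.1) and (A.2). For all $\kappa,\epsilon>0$, typically*
$$\Lambda(w)\le\Big(\sum_{j=1}^H\gamma_j+\epsilon\Big)\log n\qquad\text{for all }w\in W_n(\kappa).$$

(Proof) Fix a small $\eta>0$. Cover the range of one pair $(b,\sigma)$ by cells
$$|b-b_*|\le n^{-\eta}\sigma_*,\qquad(1-n^{-\eta})\sigma_*\le\sigma\le\sigma_* ,$$
where $\sigma_*^N=n^{-\gamma_*}$ and $0\le\gamma_*\le\beta$. We need $O(n^\eta\log n)$ values of $\sigma_*$, and $O(n^{N\eta}\sigma_*^{-N})$ centers for each value. Hence
$$\sum_{\rm cells}n^{-\gamma_*}\le Cn^{(N+1)\eta}\log n .$$

Let $T$ be the Taylor polynomial of degree $m$ of $\varphi(x|b,\sigma)$ in $(b,\sigma)$ at $(b_*,\sigma_*)$. By translating and rescaling to $(b_*,\sigma_*)=(0,1)$, we see that on the cell
$$|\varphi(x|b,\sigma)-T|\le C_mn^{-(m+1)\eta}\varphi(x|b_*,2\sigma_*).$$
Take $m\ge3/\eta$, and let $u$ be $T$ plus the right-hand side. Then $u\ge\varphi(\cdot|b,\sigma)$ and $\int u\le1+n^{-2}$. As $(b,\sigma)$ runs over the cell, $u$ stays in a linear space whose dimension is bounded independently of $n$.

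Now fix one cell for each of the $H$ components. Let $\tilde p$ be $\sum_ja_ju_j$ divided by its integral. It belongs to a linear space of bounded dimension determined by the cells, and
$$\Lambda(w)\le\Lambda(\tilde p)+1/n,\qquad\|\tilde p-p(\cdot|w)\|_1\le2n^{-2}.$$
By (5), $w\in W_n(\kappa)$ implies $D(\tilde p)^2\le2\kappa\delta_n^2$.

Apply Theorem 4 with $t=\sum_j\gamma_{*j}+\epsilon/2$ and with $\eta$ in place of $\epsilon$. Since $\gamma_{*j}\le\gamma_j$, summation over all choices of cells bounds the probability of failure by
$$Cn^{-\epsilon/2+\eta}\big(n^{(N+1)\eta}\log n\big)^H.$$
This is $O(n^{-c})$ if $\eta$ is small. (Q.E.D.)

**Remark.** Take $m=0$ and $\eta=3$ in this construction, and round the weights up to multiples of $n^{-3}$. This shows that the machine (2) on $W_n$ satisfies the assumption of Theorem 3.

## 5 Likelihood Function and Narrow Components

In this section we assume (A.1) and (A.2). Let $p_\theta$, $\theta\in\mathbf R^{d_0}$, be the mixture with $H_0$ components, and let $q=p_{\theta_0}$. Put $S(x)=\nabla\log p_{\theta_0}(x)$ and $I=E[S(X)S(X)^T]$.

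Normal densities with distinct $(b,\sigma)$ are linearly independent over the polynomials. Consequently finite normal mixtures are identifiable, $I$ is positive definite, and $\|p_\theta-q\|_1\ge c|\theta-\theta_0|$ near $\theta_0$. In such a neighborhood, the $\theta$-derivatives of $\log p_\theta(x)$ up to third order are bounded by a polynomial in $|x|$.

If a density satisfies $p(x)\ge ce^{-C|x|^2}$, as $q$ does, then for $|b|\le B$ and small $\sigma$,
$$\frac{\varphi(x|b,\sigma)}{p(x)}\le C\sigma^{-N}\exp\Big(-\frac{|x-b|^2}{4\sigma^2}\Big). \tag{7}$$

**Theorem 6** *Fix $\kappa,\gamma>0$. The following statements hold uniformly for $w\in W_n(\kappa)$.*

*(i) At least $H_0$ components have $a_j\ge c$ and $\sigma_j\ge c$. Moreover, $p(x|w)\ge ce^{-C|x|^2}$ and $nK(w)\le C\log^2n$.*

*(ii) Every component has $a_j\le C(v_j+\delta_n^2)$.*

*(iii) If $\gamma_1,\dots,\gamma_r\ge\gamma$, then*
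$$p(\cdot|w)=(1-\alpha)\,p_{\theta_0+\Delta}+\sum_{j=1}^ra_j\varphi_j,\qquad\alpha=\sum_{j=1}^ra_j, \tag{8}$$
*where $|\Delta|\le C\delta_n$ and $a_j\le C(\delta_n\sqrt{v_j}+\delta_n^2)$ for $j\le r$.*

(Proof) Every sequence $w_n\in W_n(\kappa)$ with $n\to\infty$ has a subsequence on which all $(a_j,b_j,\sigma_j)$ converge. Regard a limiting component with $\sigma_j=0$ as a point mass. The limiting mixture equals $q$, so its point masses have weight zero. By identifiability, each true component is the limit of a group of components whose weights add up to the true weight.

This proves the first claim of (i), and hence the lower bound on $p(x|w)$. By (6),
$$K(w)\le C\int(1+|x|^2)\big(\sqrt{p(x|w)}-\sqrt{q(x)}\big)^2dx.$$
Both densities have Gaussian tails, uniformly in $w$. Splitting the integral at $|x|^2=C'\log n$, with $C'$ large, gives $nK(w)\le C\log^2n$.

Let $A_j$ be the ball of radius $\sigma_j$ about $b_j$. Then $\int_{A_j}\varphi_j\ge c$ and $\int_{A_j}q\le Cv_j$. Thus (ii) follows from (5).

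In (iii), the remaining $H_0$ components must approach the true components one to one. After relabeling them, we obtain (8) with $\alpha\to0$ and $\Delta\to0$. On $|x|\le B+1$ we have $(1-\alpha)p_{\theta_0+\Delta}\ge q-C(\alpha+|\Delta|)$. Integrating over $A_j$ and using (5), we get
$$a_j\le C(\delta_n\sqrt{v_j}+\delta_n^2)+Cv_j(\alpha+|\Delta|).$$
On the other hand,
$$c|\Delta|\le\|p_{\theta_0+\Delta}-q\|_1\le2D(w)+2\alpha.$$
Since $v_j\le n^{-\gamma}$ for $j\le r$, these inequalities imply $\alpha+|\Delta|\le C\delta_n$. Substitution into the first inequality proves (iii). (Q.E.D.)

**Remark.** We have $\Lambda(\hat w)\ge0$, and $K\le Cn^{2\beta}$ on the whole of $W_n$. Apply Theorem 3 with $A=4\beta+2$, and fix the resulting $\kappa$. Then typically $\hat w\in W_n(\kappa)$, and Theorem 6 (i) gives
$$E[(nK(\hat w))^2]+E[\Lambda(\hat w)^2]=O(\log^4n). \tag{9}$$
By the Cauchy–Schwarz inequality, the complement of any typical event contributes $o(1)$ to $nE_g(n)$ and to $nE_t(n)$.

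For $\beta<1$, the likelihood function is asymptotically quadratic in $(\Delta,a_1,\dots,a_r)$. Let $\|\cdot\|$ be the norm of $L^2(q)$.

**Theorem 7** *Let $0<\beta<1$ and fix $C_1>0$. Consider all parameters of the form (8) with*
$$|\Delta|\le C_1\delta_n,\qquad|b_j|\le B,\qquad\beta/2\le\gamma_j\le\beta,\qquad0\le a_j\le C_1\delta_n\sqrt{v_j}\qquad(j\le r).$$
*Put $\ell_w=\Delta\cdot S+\sum_{j\le r}a_j(\varphi_j/q-1)$. Then $\|\ell_w\|\le C\delta_n$. Typically, uniformly over these parameters,*
$$nK(w)=\frac n2\|\ell_w\|^2+O(n^{-c}),\qquad\Lambda(w)=\sum_{i=1}^n\ell_w(X_i)-\frac n2\|\ell_w\|^2+O(n^{-c}).$$

(Proof) Put $\tau=(1-\beta)/2$, $G=\{|x|\le\log n\}$, and $p=p(\cdot|w)$. By (7), both $\sup\varphi_j/q$ and $\int\varphi_j^2/q$ are at most $C/v_j$. Therefore $\|\ell_w\|\le C\delta_n$, and on $G$,
$$\ell_w=\tilde O(n^{-\tau}),\qquad p/q=1+\ell_w+\tilde O(1/n).$$
The integrals of $p$, $q$, $q\ell_w^2$, and $q|\log(p/q)|$ outside $G$ are smaller than every power of $1/n$. Typically no sample lies outside $G$.

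Write $K(w)=\int q\,\{y-\log(1+y)\}dx$ with $y=p/q-1$. Expanding the logarithm on $G$ proves the first formula.

Next put $e_w=(\log(p/q)-\ell_w)1_G$. Since $|e_w|\le C\ell_w^2\,1_G+\tilde O(1/n)$, both $\sup|e_w|$ and $n\|e_w\|^2$ are $\tilde O(n^{-2\tau})$. Bernstein's inequality gives
$$P\Big(\Big|\sum_ie_w(X_i)-nE[e_w(X)]\Big|>n^{-\tau/2}\Big)\le2\exp(-n^{\tau/2}).$$
In the coordinates $(\Delta,a_j/\sqrt{v_j},b_j,\sigma_j)$, the map $w\mapsto e_w$ is Lipschitz in the supremum norm, with a constant polynomial in $n$. A union bound over a net of polynomial size therefore makes the estimate uniform, with $2n^{-\tau/2}$ in place of $n^{-\tau/2}$.

Finally, $E[\ell_w(X)]=0$, so $nE[e_w(X)]=-nK(w)+O(1/n)$. This proves the second formula. (Q.E.D.)

For lower bounds, we must find one favorable location among many. The following fact is a variant of the zero-one lemma of Dubhashi and Ranjan (1998).

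**Theorem 8** *Let $f_1,\dots,f_M$ be nonnegative functions with disjoint supports, and put $F_m=\sum_if_m(X_i)$. For any numbers $t_m$,*
$$P(F_m<t_m\text{ for all }m)\le\exp\Big(-\sum_mP(F_m\ge t_m)\Big).$$

(Proof) The vector $(f_m(X_i))_m$ has at most one nonzero coordinate. Take two nondecreasing functions of disjoint sets of its coordinates, and subtract their values at the origin. Both are then nonnegative and their product vanishes, so their covariance is nonpositive. Thus the vector is negatively associated.

Negative association is preserved by independent unions and by nondecreasing functions of disjoint blocks. It also implies $P(\bigcap_m\{F_m<t_m\})\le\prod_mP(F_m<t_m)$ (Joag-Dev & Proschan, 1983). The claim follows from $1-y\le e^{-y}$. (Q.E.D.)

## 6 Proof of the Main Theorems

For the proof of Theorem 1, fix disjoint closed balls $U_1,\dots,U_r$ of positive radius in $\{|x|<B\}$.

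### 6.1 The Case $\beta<1$

Firstly, we construct a parameter with a large likelihood. Let $\sigma^N=n^{-\beta}$. Each $U_j$ contains at least $cn^\beta(\log n)^{-N}$ disjoint balls $A_m$ of radius $\sigma\log n$. Denote their centers by $x_m$, and put
$$f_m=1_{A_m}\,\varphi(\cdot|x_m,\sigma)/q.$$
By (7), removing the indicator changes $f_m$ uniformly by less than every power of $1/n$. The variance $s_m^2$ of $f_m(X)$ lies between $cn^\beta$ and $Cn^\beta$, and $\sup f_m\le Cn^\beta$.

We use Kolmogorov's lower exponential bound (Ledoux & Talagrand, 1991, Lemma 8.1). Consider $n$ independent centered variables, each with variance $s^2$ and absolute value at most $L$. If $z\to\infty$ and $zL/(s\sqrt n)\to0$, their sum exceeds $zs\sqrt n$ with probability at least $\exp\{-(1+o(1))z^2/2\}$.

Fix $0<\beta'<\beta$ and take $z=(2\beta'\log n)^{1/2}$. Since $\beta<1$, the bound applies, and uniformly in $m$,
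$$P\Big(\sum_i\{f_m(X_i)-E[f_m(X)]\}\ge zs_m\sqrt n\Big)\ge n^{-\beta'-o(1)}.$$
By Theorem 8, typically every $U_j$ contains a center for which this event occurs. Place the $j$th component of (8) there, with $a_j=z/(s_m\sqrt n)$, and take $\Delta=0$. The cross terms in $n\|\ell_w\|^2$ are $O(n^{-\beta}\log n)$. Hence
$$\sum_i\ell_w(X_i)\ge rz^2-o(1),\qquad n\|\ell_w\|^2=rz^2+o(1).$$
Theorem 7 gives $\Lambda(w)\ge r\beta'\log n-o(1)$.

Secondly, we locate the estimator. By Theorem 6 (i), typically $H_0$ of its exponents $\gamma_j$ are $O(1/\log n)$. Label the others $1,\dots,r$. For every $\epsilon>0$, the preceding construction and Theorem 5 show that typically
$$r\beta-\epsilon\le\frac{\Lambda(\hat w)}{\log n}\le\sum_{j=1}^r\gamma_j+2\epsilon\le r\beta+2\epsilon .$$
Together with (9), this proves $nE_t(n)=-(r\beta+o(1))\log n$. It also gives $\gamma_j\ge\beta-3\epsilon\ge\beta/2$ for $j\le r$, if $\epsilon$ is small. By Theorem 6 (iii), $\hat w$ is then one of the parameters in Theorem 7 for a suitable $C_1$.

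Lastly, we prove the symmetry by radial variation, as in the compact theory. For $0\le t\le2$, let $w_t$ be obtained from $\hat w$ by multiplying $(\Delta,a_1,\dots,a_r)$ by $t$. By (A.1), $w_t\in W_n$. Put
$$\Xi=\sum_i\ell_{\hat w}(X_i),\qquad Q=\frac n2\|\ell_{\hat w}\|^2=O(\log n).$$
Theorem 7, with $2C_1$, gives $\Lambda(w_t)=t\,\Xi-t^2Q+O(n^{-c})$. Since $t=1$ is a maximizer, comparison with $t=1\pm n^{-c/2}$ yields $\Xi=2Q+o(1)$. Hence typically
$$\Lambda(\hat w)=Q+o(1)=nK(\hat w)+o(1).$$
By (9), $n(E_g(n)+E_t(n))\to0$. This proves Theorem 1 (i). (Q.E.D.)

### 6.2 The Case $\beta>1$

In (4), $k(\beta-1)$ increases with $k$ and $k/(k-1)$ decreases. Therefore $g_k-g_{k+1}$ has the sign of $k(\beta-1)-(k+1)/k$, which is the sign of $\beta-\beta_k$. It follows that the set $\mathcal K=\{k\ ;\ g_k=g\}$ is $\{k\}$ if $\beta_k<\beta<\beta_{k-1}$, and is $\{k,k+1\}$ if $\beta=\beta_k$.

For large $k$ we have $g_k=k/(k-1)$, so $g>1$. Put $g_0=0$. Fix a number $g'$ and an integer $k_1\ge2$ such that
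$$1<g'<g,\qquad g_m\le g'\quad(m\notin\mathcal K),\qquad\frac{k_1}{k_1-1}<g'.$$
Let $\epsilon>0$ be small. The constants in $O(\epsilon)$ below do not depend on $\epsilon$.

*Step 1. A lower bound.* Take $k\in\mathcal K$ and put $\gamma=1+g/k-\epsilon$. Then $1<\gamma<\beta$ and $k-(k-1)\gamma>0$.

Each $U_j$ contains at least $cn^\gamma$ disjoint cubes of volume $n^{-\gamma}$. Each cube contains at least $k$ samples with probability at least $cn^{k(1-\gamma)}$. By Theorem 8, typically every $U_j$ has such a cube.

At the center of each of these $r$ cubes, place a component with $\sigma^N=n^{-\gamma}$ and weight $1/n$. Give the remaining weight to $q$. Each of $rk$ chosen samples contributes at least $(\gamma-1)\log n-C$ to $\Lambda$, and every other sample contributes at least $\log(1-r/n)$. Thus typically
$$\Lambda(\hat w)\ge(rg-O(\epsilon))\log n. \tag{10}$$

*Step 2. Clusters cannot be too tight.* We call a component a *spike* if $\gamma_j\ge g'$. Its *window* is the ball of radius $\sigma_j\log n$ about $b_j$.

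The probability that some ball of volume $v$ contains $m$ samples is at most $C_mn^mv^{m-1}$. Take $v=n^{-m/(m-1)-\epsilon/2}$ for $2\le m\le k_1$. Typically, every spike whose window contains at least $m$ samples then satisfies
$$\gamma_j\le\frac m{m-1}+\epsilon.$$
For small $\epsilon$, it follows that every window contains fewer than $k_1$ samples. Since also $\gamma_j\le\beta$, a spike whose window contains at least $m\ge0$ samples satisfies
$$m(\gamma_j-1)\le g_m+k_1\epsilon. \tag{11}$$

*Step 3. The form of the estimator.* Let $J$ be the set of spikes of $\hat w\in W_n(\kappa)$. By Theorem 6, $|J|\le r$, and $a_j\le C\log n/n$ for $j\in J$. Write
$$p(\cdot|\hat w)=(1-\alpha)p'+f,\qquad f=\sum_{j\in J}a_j\varphi_j,\qquad\alpha=\sum_{j\in J}a_j.$$
By (5), $D(p')\le D(\hat w)+\sqrt{2\alpha}\le C\delta_n$. We regard $p'$ as a member of the model by giving the components in $J$ weight zero and $\sigma_j=1$. Theorems 5 and 6 (i), with a larger $\kappa$, give $p'\ge ce^{-C|x|^2}$ and, typically,
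$$\Lambda(p')\le\{(r-|J|)g'+2\epsilon\}\log n .$$

Put $Y_i=f(X_i)/p'(X_i)$, so that
$$\Lambda(\hat w)\le\Lambda(p')+\sum_i\log(1+Y_i).$$
By (7), $f/p'\le n^{-3}$ outside the windows. Assign every sample lying in a window to one spike $j$, chosen to have the largest $\gamma_j$ among the spikes whose windows contain it. For such a sample, (7) and the bound on the weights give
$$\log(1+Y_i)\le(\gamma_j-1+\epsilon)\log n. \tag{12}$$

Let $m_j$ be the number of samples assigned to $j$. Combining (10), (11), and (12), we obtain
$$rg-O(\epsilon)\le\frac{\Lambda(\hat w)}{\log n}\le(r-|J|)g'+\sum_{j\in J}g_{m_j}+O(\epsilon)\le rg+O(\epsilon). \tag{13}$$
Since $\epsilon$ is arbitrary, (9) and (13) prove the formula for $E_t(n)$.

Now fix $\epsilon$ sufficiently small compared with $g-g'$ and $g'-1$. Then (13) forces
$$|J|=r,\qquad m_j\in\mathcal K\quad(j\in J).$$
Moreover, the two ends of (13) differ by $O(\epsilon)$. Hence each inequality (12) used in it is an equality up to $O(\epsilon)\log n$. Since $\gamma_j\ge g'>1$, every assigned sample has $Y_i\ge n^c$. The number of assigned samples is $m=\sum_jm_j$.

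*Step 4. The generalization error.* By Theorem 6 (iii), $p'=p_\theta$, where $\theta=\theta_0+\Delta$ and $|\Delta|\le C\delta_n$. Put
$$\omega_i=\frac{Y_i}{1-\alpha+Y_i}.$$
This is $1-o(1)$ for the $m$ assigned samples and $O(n^{-3})$ for the others.

We have $0<\alpha<1$, and $\theta$ is an interior point. Differentiate $\Lambda$ in $\alpha$, keeping the ratios $a_j/\alpha$ fixed, and also in $\theta$. This gives
$$n\alpha=\sum_i\omega_i=m+o(1),\qquad\sum_i\nabla\log p_\theta(X_i)=\sum_i\omega_i\nabla\log p_\theta(X_i). \tag{14}$$
Assigned samples satisfy $|X_i|\le B+1$, and typically all samples satisfy $|X_i|\le\log n$. Hence the last sum is $O(1)$.

By Chebyshev's inequality, typically $\sum_i\nabla^2\log p_{\theta_0}(X_i)=-nI+O(n^{3/4})$. Put $Z_n=n^{-1/2}\sum_iS(X_i)$. Taylor expansion in the second equation of (14) gives $\sqrt n\,I\Delta=Z_n+\tilde O(n^{-1/4})$. Therefore
$$nK(p_\theta)=\frac n2\Delta^TI\Delta+O(n\delta_n^3)=\frac12Z_n^TI^{-1}Z_n+o(1).$$

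Next, we have the identity
$$K(\hat w)=K(p_\theta)-\log(1-\alpha)-\int q\log\Big(1+\frac f{(1-\alpha)p_\theta}\Big)dx. \tag{15}$$
The logarithm in the integral is $O(\log n)$ on the windows, whose total volume is $\tilde O(n^{-g'})$. Elsewhere it is $O(n^{-3})$. Since $g'>1$, the integral is $o(1/n)$. Thus typically
$$nK(\hat w)=\frac12Z_n^TI^{-1}Z_n+m+o(1).$$

The first term has mean $d_0/2$ and a bounded second moment. If $\mathcal K=\{k\}$, then $m=rk$. If $\mathcal K=\{k,k+1\}$, then $rk\le m\le r(k+1)$. Taking expectations and using (9) proves Theorem 1 (ii). (Q.E.D.)

### 6.3 The Cauchy Mixture

Put
$$\rho_b(x)=\frac{q(x-b)}{q(x)}=\frac{1+x^2}{1+(x-b)^2}.$$
Then
$$|\log\rho_b|\le\log(2+2b^2),\qquad|\partial_b^mq(x-b)|\le C_m\,q(x-b). \tag{16}$$

*The compact case.* The map $b\mapsto\rho_b$ is holomorphic for $|{\rm Im}\,b|<1$, with values in the bounded functions. On $[0,1]\times[-B,B]$, the ratio $p/q=1+a(\rho_b-1)$ is bounded away from zero. Hence its logarithm is analytic in $L^\infty(q)$, and (1) holds.

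Direct integration gives
$$E[(\rho_b(X)-1)(\rho_{b'}(X)-1)]=\frac{2bb'}{4+(b-b')^2}.$$
For $b=1,\dots,\lfloor B\rfloor$, put
$$\xi_n(b)=\frac{\sqrt2}{b\sqrt n}\sum_i(\rho_b(X_i)-1).$$
These variables converge jointly in law to standard normal variables $\xi(b)$, whose mutual correlations are at most $4/5$. The choice $a=\sqrt2\,\xi_n(b)_+/(b\sqrt n)$ gives $\Lambda(a,b)=\xi_n(b)_+^2/2+o_p(1)$.

Sudakov's minoration states that the expected maximum of $M$ centered jointly normal variables, with mutual $L^2$ distances at least $\delta$, is at least $c\,\delta\sqrt{\log M}$ (Ledoux & Talagrand, 1991). Together with Fatou's lemma, it gives
$$\mu_B=\lim_nE[\Lambda(\hat w)]\ge\frac12E\Big[\max_b\xi(b)_+^2\Big]\ge c\log B.$$
This proves Theorem 2 (i).

*The noncompact case.* Let $X^*=\max_i|X_i|$. If $a>0$ and $|b|>X^*$, moving $b$ toward zero increases the likelihood. If $a=0$, the value of $b$ is irrelevant. Hence a maximizer $\hat w=(\hat a,\hat b)$ exists, and we may assume $|\hat b|\le X^*$.

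We first verify (9). By (16), the family with $|b|\le n^{10}$ satisfies the assumption of Theorem 3, using a grid of mesh $n^{-3}$. By (6), $K\le CD^2\log n$ on this family. Also $P(X^*>n^{10})\le n^{-9}$. Thus, outside an event of probability $2n^{-9}$, the estimator lies in this family and satisfies $D(\hat w)^2\le\kappa\delta_n^2$.

For every sample, both $nK(\hat w)$ and $\Lambda(\hat w)$ are at most $n\log(2+2(X^*)^2)$, whose fourth moment is $O(n^4\log^4n)$. The exceptional event therefore contributes $o(1)$ to their second moments, and (9) follows.

Next, for fixed $\gamma,\epsilon>0$, typically
$$\Lambda(a,b)\le(\gamma+\epsilon)\log n\qquad\text{whenever }|b|\le n^\gamma,\ D(a,b)^2\le\kappa\delta_n^2. \tag{17}$$
To see this, cover $[-n^\gamma,n^\gamma]$ by $O(n^{\gamma+\eta})$ intervals of length $n^{-\eta}$. By (16), on an interval with center $b_*$, the Taylor polynomial of degree $m$ approximates $q(x-b)$ within $C_mn^{-(m+1)\eta}q(x-b_*)$. The construction in the proof of Theorem 5 then gives one linear space of bounded dimension for each interval. Theorem 4, with $t=\gamma+\epsilon/2$, bounds the total probability of failure by $Cn^{2\eta-\epsilon/2}$. Taking $\eta<\epsilon/4$ proves (17).

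Typically $n^{1-\epsilon}\le X^*\le n^{1+\epsilon}$. For a lower bound, take $a=1/n$ and let $b$ be the sample of largest absolute value. For an upper bound, use (17) with $\gamma=1+\epsilon$. We obtain
$$(1-2\epsilon)\log n-C\le\Lambda(\hat w)\le(1+2\epsilon)\log n. \tag{18}$$
Together with (9), this proves the formula for $E_t(n)$.

Now take $\epsilon=0.01$. By (18), and by (17) with $\gamma=0.9$, typically $|\hat b|>n^{0.9}$. Applying (5) to the interval $[\hat b-1,\hat b+1]$ gives $\hat a\le C\log n/n$.

The expected number of pairs $i\ne l$ with $|X_i|\ge n^{0.9}/2$ and $|X_i-X_l|\le2n^{0.6}$ is
$$O(n^2\cdot n^{-0.9}\cdot n^{0.6}\cdot n^{-1.8})=O(n^{-0.1}).$$
Hence typically at most one sample lies within $n^{0.6}$ of $\hat b$. Truncation at $n^{1.01}$ and Markov's inequality also show that typically $\sum_i(1+X_i^2)\le n^{2.1}$. Therefore, with $Y_i=\hat a\rho_{\hat b}(X_i)$,
$$\sum_{i:\ |X_i-\hat b|>n^{0.6}}Y_i\le\hat a\,n^{2.1-1.2}=o(1).$$

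Since $\Lambda(\hat w)\le\sum_i\log(1+Y_i)$, equation (18) shows that one sample does lie within $n^{0.6}$ of $\hat b$, and that it has $Y_i\ge n^{1/2}$. Stationarity in $a$, as in (14), gives
$$n\hat a=\sum_i\frac{Y_i}{1-\hat a+Y_i}=1+o(1).$$

Finally, by $\log(1+y)\le\sqrt y$,
$$0\le-\log(1-\hat a)-K(\hat w)\le\sqrt{2\hat a}\int\sqrt{q(x)q(x-\hat b)}\,dx\le C\sqrt{\hat a}\,\frac{\log|\hat b|}{|\hat b|}=o\Big(\frac1n\Big).$$
Thus typically $nK(\hat w)=1+o(1)$. By (9), this proves Theorem 2 (ii). (Q.E.D.)

## 7 Discussion

### 7.1 Two Ways of Overfitting

For $\beta<1$, a redundant component covers many samples and follows a Gaussian fluctuation of their density. The likelihood is nearly quadratic in its weight, so the gain in training equals the loss in generalization.

For $\beta>1$, a component of volume $n^{-\gamma}$ placed on $k$ samples gains about $k(\gamma-1)\log n$ in log-likelihood. By (14) and (15), its only leading effect on prediction is to waste the weight $k/n$. This loss does not grow as the component becomes narrower. A lower floor lets tighter clusters with fewer samples win the maximization, and so less weight is wasted.

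### 7.2 Comparison with Regular Models

A regular model with the same number $d=H(N+2)-1$ of parameters has the coefficient $d/2=d_0/2+r(N+2)/2$. On the $k$th step of the staircase, the coefficient in Theorem 1 is smaller whenever $k<(N+2)/2$. For $\beta>3$, this holds in every dimension.

Thus a divergent likelihood ratio is compatible with a generalization error below the regular value. In particular, lower bounds on the likelihood ratio for noncompact sets cannot in general be converted into lower bounds on the generalization error.

### 7.3 Remaining Cases

We have not determined $E_g(n)$ at $\beta=1$, or whether the symmetry holds there. At $\beta=\beta_k$, two cluster sizes tie at the order $\log n$, and we have only placed $nE_g(n)$ between the adjacent steps. General covariance matrices are not treated, since a component can then collapse onto an affine subspace. The results are asymptotic for a fixed true distribution, and they require at least one redundant component.

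## 8 Conclusion

For a redundant spherical normal mixture under (A.1) and (A.2), the symmetry of the generalization and training errors extends to every floor $\sigma^N\ge n^{-\beta}$ with $0<\beta<1$, and to none with $\beta>1$. Beyond this threshold, the coefficient of the generalization error descends a staircase as the parameter set grows. The Cauchy mixture shows that a fixed noncompact parameter set can have a smaller generalization error than its compact subsets, by an arbitrarily large factor.
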